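# On the Optimal Convergence Rate of Federated Stochastic Compositional Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

In federated compositional optimization, each of $K$ devices holds its own stochastic inner and outer function. Gao, Li and Huang (2022) obtained $O(1/\epsilon^4)$ samples per device and $O(1/\epsilon^3)$ communication rounds for this problem. Under their assumptions, we determine the optimal rate up to constant factors. With $T$ synchronous iterations and communication period $p$, the minimax expected squared gradient norm is

$$\Theta\Big(\frac pT+\frac1{\sqrt{KT}}+\min\{h^2,T^{-2/3}\}\Big)$$

for every $K\ge2$, where $h\in[0,\infty]$ measures the heterogeneity of the inner functions. Hence linear speedup extends to about $1/\epsilon$ heterogeneous devices, and no number of further devices gains more than a constant factor. We also prove that the last term disappears if devices may shift their samples between rounds. This gives the optimal sample complexity $\Theta(1/(K\epsilon^4)+1/\epsilon^2)$ per device, with the optimal $\Theta(1/\epsilon^2)$ rounds. The upper bounds do not require smooth sample functions, and the lower bounds cover all randomized algorithms.

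## 1. Introduction

Several tasks in Federated Learning, including meta-learning and robust training, apply a nonlinear loss to an expectation over local data. They lead to the problem

$$\min_{x\in\mathbb R^d}F(x)=\frac1K\sum_{k=1}^KF^{(k)}(x),\qquad F^{(k)}(x)=f^{(k)}\big(g^{(k)}(x)\big).\tag{1}$$

Only device $k$ can sample its inner function $g^{(k)}(x)=\mathbb E_\xi[g^{(k)}(x;\xi)]\in\mathbb R^{d'}$ and its outer function $f^{(k)}(y)=\mathbb E_\zeta[f^{(k)}(y;\zeta)]$. The goal is a point $\hat x$ with $\mathbb E\|\nabla F(\hat x)\|^2\le\epsilon^2$.

Gao et al. (2022) studied Eq. (1) assuming smooth population functions, bounded gradient moments and bounded variances. Their main theorem gives $O(1/\epsilon^4)$ iterations and $O(1/\epsilon^3)$ rounds for a momentum method, Local-SCGDM. This bound does not improve with $K$. Its proof also treats the devices as identical, and the method can fail when they are not (Remark 3.10).

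Speedup is difficult because an error in estimating $g^{(k)}$ biases the gradient of device $k$, and averaging over devices does not remove bias. This raises the question: *how much can $K$ devices accelerate the solution of Eq. (1), and how often must they communicate?*

We answer it up to constant factors. Our contributions are as follows.

- We find the minimax rate of synchronous algorithms jointly in $K$, $T$, $p$ and $h$. Without any bound on heterogeneity, $\Theta(1/(K\epsilon^4)+1/\epsilon^3)$ iterations and $\Theta(1/\epsilon^2)$ rounds are necessary and simultaneously sufficient.
- We prove the $\Omega(1/\epsilon^3)$ iteration bound by secret sharing. It holds for arbitrarily many devices, even if they communicate at every iteration and all have the same objective $F^{(k)}$.
- We give a multiscale method in which no device ever uses more than $O(1/(K\epsilon^4)+1/\epsilon^2)$ samples. It takes $O(1/\epsilon^4)$ samples in total and $O(1/\epsilon^2)$ rounds. All three bounds are optimal.

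## 2. Related Work

### 2.1. Stochastic Compositional Optimization Methods

For one machine, Wang et al. (2017) introduced a moving average of the inner function. Ghadimi et al. (2020) and Chen et al. (2021) reached $O(1/\epsilon^4)$ samples, the latter with a recursive correction related to STORM (Cutkosky & Orabona, 2019).

Jiang et al. (2022; 2026) study Eq. (1) on one machine with deterministic outer functions. They obtain $O(K/\epsilon^4)$ total samples without mean-square smoothness. With mean-square smoothness and Lipschitz continuity, they obtain $O(K/\epsilon^3+1/\epsilon^4)$, and $O(K/\epsilon^3)$ after further variance reduction. Our first algorithm is close to these methods and uses an inner estimator of the type in Chen et al. (2021). To make its correction unbiased, we evaluate the Jacobian at a random point of the step, as Cutkosky et al. (2023) do for gradients.

Multilevel Monte Carlo (Giles, 2008) gives $\tilde O(1/\epsilon^4)$ total samples for conditional stochastic optimization (Hu et al., 2021). Our second algorithm combines it with nested reference points, an idea of Zhou et al. (2018). Ishikawa (2023) also refreshes levels at different frequencies, delaying the accurate ones. We delay the coarse ones, which removes the logarithms, and we bound the workload of every device.

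### 2.2. Federated Optimization Methods

Before Gao et al. (2022), the sample complexities for Eq. (1) were $O(1/\epsilon^8)$ (Huang et al., 2021) and $O(1/\epsilon^5)$ (Wang et al., 2021). Huang (2022) obtained $\tilde O(1/\epsilon^3)$ iterations and $\tilde O(1/\epsilon^2)$ rounds, assuming smooth sample functions and bounded heterogeneity. For a more general conditional problem, Wu et al. (2023) obtained $O(1/(K\epsilon^5))$ samples per device under sample-level smoothness.

Tarzanagh et al. (2022) and Khanduri et al. (2023) average the inner functions before composing, which is a different problem from Eq. (1). Gao (2024) proves linear speedup for a heterogeneous multi-level problem using recursive variance reduction.

Our lower bounds follow the chain method of Carmon et al. (2020). The terms $p/T$ and $1/\sqrt{KT}$ are familiar from non-compositional optimization (Patel et al., 2022; Arjevani et al., 2023). We verify them for the present globally Lipschitz class, using the odd–even splitting of Arjevani & Shamir (2015) and the localized Bernoulli noise of Arjevani et al. (2023). The term $\min\{h^2,T^{-2/3}\}$ is, to our knowledge, new. Its proof uses the scheme of Shamir (1979) and its connection to Reed–Solomon codes (McEliece & Sarwate, 1981).

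## 3. Optimal Federated Stochastic Compositional Gradient Descent

This section gives the algorithms, their rates with matching lower bounds, and an application.

### 3.1. Tracked and Multiscale Compositional Gradient Descent

In one *iteration*, device $k$ may make one inner call, returning $g^{(k)}(x;\xi)$ and $\nabla g^{(k)}(x;\xi)$, and one outer call, returning $f^{(k)}(y;\zeta)$ and $\nabla f^{(k)}(y;\zeta)$. Each call draws a fresh independent sample, and all answers are unbiased.

In one *round*, the server sends messages, and the devices perform iterations and reply. Messages and local computation are unrestricted. The server outputs $\hat x$ after $R$ rounds. We distinguish two classes of algorithms.

- A **synchronous** algorithm performs at most $p$ iterations per device in each round. We write $T=Rp$. Local-SCGDM belongs to this class.
- A **flexible** algorithm performs at most $T$ iterations per device in total, divided among the rounds in any way. This class contains the first.

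Both of our algorithms use the averages

$$\hat g^{(k)}(x;n)=\frac1n\sum_{i=1}^ng^{(k)}(x;\xi_i),\qquad z^{(k)}(x,u;n)=\frac1n\sum_{i=1}^n\nabla g^{(k)}(x;\xi_i)^T\nabla f^{(k)}(u;\zeta_i).$$

Each evaluation uses new samples and takes $n$ iterations. Both algorithms output a uniformly random $\hat x\in\{x_0,\dots,x_{S-1}\}$.

**Algorithm 1: Tracked-SCGD**

**Input:** $x_0$, step size $\eta$, positive integers $S,b$, and Option I or II. For $t=0,\dots,S-1$:

1. Each device computes $\hat g_t^{(k)}=\hat g^{(k)}(x_t;b)$.
2. *Option I.* Set $u_0^{(k)}=\hat g_0^{(k)}$. For $t\ge1$, let $\chi_t^{(k)}$ be the average of $b$ independent copies of
$$\nabla g^{(k)}\big(x_{t-1}+U(x_t-x_{t-1});\xi\big)(x_t-x_{t-1}),\qquad U\sim\mathrm{Unif}[0,1],$$
and set $u_t^{(k)}=(1-\frac1b)\big(u_{t-1}^{(k)}+\chi_t^{(k)}\big)+\frac1b\hat g_t^{(k)}$.

   *Option II.* Communicate and set $u_t^{(k)}=\frac1K\sum_{k'}\hat g_t^{(k')}$.
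3. The server forms $m_t=\frac1K\sum_kz^{(k)}(x_t,u_t^{(k)};b)$ and sets $x_{t+1}=x_t-\eta m_t$.

If $p$ divides $b$, Algorithm 1 is synchronous and takes at most $3bS$ iterations. Devices spend these iterations on estimation, and only the server moves the model.

The second algorithm telescopes over accuracy and time together. Define

$$v^{(k)}(x;n)=z^{(k)}\big(x,\hat g^{(k)}(x;n);n\big),\qquad v^{(k)}(x;1/4)=0.$$

Given $S=4^\ell$, put $n_j=S/4^j$ and $t_j=2^j\lfloor t/2^j\rfloor$. For the levels $j=0,\dots,\ell$, set

$$M_j=36\cdot4^j(j+1)^4,\quad K_j=\min\{K,M_j\},\quad \mu_j=\frac{SK_j}{2^jK},\quad Q_j=\lceil8\mu_j+2+\ln M_j\rceil.$$

**Algorithm 2: Multiscale-SCGD**

**Input:** $x_0$, step size $\eta$, and $S=4^\ell$. For $t=0,\dots,S-1$, in one round:

1. For each $j\in\{0,\dots,\ell\}$ such that $2^j$ divides $t$, refresh $D_j$ as follows.
   - The server draws a fresh uniformly random set of $K_j$ devices.
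   - A device previously drawn at least $Q_j$ times at level $j$ is *retired* at that level and replies $0$.
   - Every other drawn device replies with the average of $\lceil M_j/K\rceil$ independent copies of
$$v^{(k)}(x_t;n_j)-v^{(k)}(x_{t_{j+1}};n_{j+1}).\tag{2}$$
   - The server replaces $D_j$ by the average of the $K_j$ replies.
2. The server forms $m_t=\sum_{j=0}^\ell D_j$ and sets $x_{t+1}=x_t-\eta m_t$.

Accurate levels involve few devices and are refreshed often. Coarse levels involve many devices and are refreshed rarely.

### 3.2. Convergence Rate

The first three assumptions are those of Gao et al. (2022). They hold for all $k,x,y$, and matrices carry the operator norm.

**Assumption 3.1.** (Smoothness) $\nabla g^{(k)}$ is $L_g$-Lipschitz and $\nabla f^{(k)}$ is $L_f$-Lipschitz.

**Assumption 3.2.** (Bounded gradient) $\mathbb E\|\nabla g^{(k)}(x;\xi)\|^2\le C_g^2$ and $\mathbb E\|\nabla f^{(k)}(y;\zeta)\|^2\le C_f^2$.

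**Assumption 3.3.** (Bounded variance) The mean squared errors of $\nabla f^{(k)}(y;\zeta)$, $\nabla g^{(k)}(x;\xi)$ and $g^{(k)}(x;\xi)$ are at most $\sigma_f^2$, $\sigma_g^2$ and $\delta_g^2$, respectively.

**Definition 3.4.** For $h\in[0,\infty]$, the class $\mathcal P(h)$ consists of all instances, in any dimensions, that satisfy Assumptions 3.1–3.3, $F(x_0)-\inf F\le\Delta$, and

$$\sup_x\frac1K\sum_k\Big\|g^{(k)}(x)-\frac1K\sum_{k'}g^{(k')}(x)\Big\|^2\le h^2.$$

The choice $h=\infty$ leaves heterogeneity unrestricted. We fix the eight positive *problem constants* $\Delta,L_f,L_g,C_f,C_g,\sigma_f,\sigma_g,\delta_g$. By the chain rule, each $F^{(k)}$ is $L_F$-smooth with $L_F=C_g^2L_f+C_fL_g$. We abbreviate

$$\Lambda=C_gL_f,\qquad\sigma^2=C_g^2\sigma_f^2+C_f^2\sigma_g^2,\qquad V^2=\sigma^2+\Lambda^2\delta_g^2+C_f^2C_g^2.$$

**Theorem 3.5.** *On $\mathcal P(h)$, Algorithm 1 with $\eta=1/(2L_F)$ satisfies*

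$$\mathbb E\|\nabla F(\hat x)\|^2\le\begin{cases}\dfrac{4L_F\Delta+\Lambda^2\delta_g^2}{S}+\dfrac{\sigma^2}{Kb}+\dfrac{\Lambda^2\delta_g^2}{b^2}&\text{(Option I)},\\[3mm]\dfrac{4L_F\Delta}{S}+\dfrac{\sigma^2+\Lambda^2\delta_g^2}{Kb}+\Lambda^2h^2&\text{(Option II)}.\end{cases}$$

**Theorem 3.6.** *On $\mathcal P(\infty)$, Algorithm 2 with $\eta=1/(2L_F)$ uses $S$ rounds and satisfies*

$$\mathbb E\|\nabla F(\hat x)\|^2\le\frac{4L_F\Delta+11V^2}{S}.$$

*On every run, each device performs at most $C_0(S^2/K+S)$ iterations and all devices together perform at most $C_0S^2$, where $C_0$ is a numerical constant.*

**Theorem 3.7.** *There is $c>0$, depending only on the problem constants, with the following property. In each case below, every randomized algorithm has an instance in $\mathcal P(h)$ on which $\mathbb E\|\nabla F(\hat x)\|^2$ is at least*

- *(a) $c/R$, if $K\ge2$ and the algorithm is flexible with $R$ rounds;*
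- *(b) $c/\sqrt W$, if the devices together perform at most $W\ge1$ iterations;*
- *(c) $c\min\{h^2,T^{-2/3}\}$, if the algorithm is synchronous;*
- *(d) $c\min\{h^2,T^{-1}\}$, if the algorithm is flexible, with any number of rounds.*

*These bounds also hold if a call may evaluate its sample at two simultaneously chosen points. In (c) and (d), all $F^{(k)}$ coincide, the outer function is known and deterministic, and every inner sample function is $L_g$-smooth.*

Together, the three theorems give our main result.

**Corollary 3.8.** *For all $K\ge2$, $R,p\ge1$, $T=Rp$ and $h\in[0,\infty]$,*

$$\inf_{\text{synchronous}}\ \sup_{\mathcal P(h)}\ \mathbb E\|\nabla F(\hat x)\|^2=\Theta\Big(\frac pT+\frac1{\sqrt{KT}}+\min\{h^2,T^{-2/3}\}\Big),$$

$$\inf_{\text{flexible}}\ \sup_{\mathcal P(h)}\ \mathbb E\|\nabla F(\hat x)\|^2=\Theta\Big(\frac pT+\frac1{\sqrt{KT}}\Big).$$

*The implied factors depend only on the problem constants.*

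*Remark 3.9.* Take $h=\infty$ and small $\epsilon$. The synchronous iteration complexity is $\Theta(1/(K\epsilon^4)+1/\epsilon^3)$, and the sample complexity per device is $\Theta(1/(K\epsilon^4)+1/\epsilon^2)$. Each is attained with the optimal $\Theta(1/\epsilon^2)$ rounds. The corresponding bounds of Gao et al. (2022) are $O(1/\epsilon^4)$ for both measures, with $O(1/\epsilon^3)$ rounds. Between $1/\epsilon$ and $1/\epsilon^2$ devices, adding devices reduces each device's workload but cannot reduce the order of the parallel running time.

*Remark 3.10.* Equations (31) and (38) of Gao et al. (2022) identify the functions of different devices. Some condition of this kind is necessary for Local-SCGDM, because it averages the inner estimates. Section A.7 gives a two-device example. For identical devices, Option II improves their bound to $O(p/T+1/\sqrt{KT})$.

### 3.3. Application: Federated Model-Agnostic Meta-Learning

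In meta-learning (Finn et al., 2017) with one loss $\mathcal L^{(k)}$ per device, we have $f^{(k)}=\mathcal L^{(k)}$ and $g^{(k)}(x)=x-\lambda\nabla\mathcal L^{(k)}(x)$. Suppose the losses have bounded gradients, Lipschitz gradients and Hessians, and gradient and Hessian estimates of bounded variance. Lemma 3.9 of Gao et al. (2022) shows that Assumptions 3.1–3.3 then hold, so our upper bounds apply.

Here $h$ is $\lambda$ times the usual gradient dissimilarity of the losses. Option II is therefore the choice when this product is below $T^{-1/3}$. We do not claim the lower bounds for this subclass.

## 4. Proof Sketch

We outline the argument here. Complete proofs are in the Supplementary Materials.

For the upper bounds, we absorb the error caused by moving the model into the decrease of $F$. Let $\eta=1/(2L_F)$ and

$$\mathcal E=\sum_{t<S}\mathbb E\|m_t-\nabla F(x_t)\|^2,\qquad\mathcal M=\sum_{t<S}\mathbb E\|m_t\|^2.$$

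**Lemma 4.1.** *(i) Both algorithms satisfy $S\,\mathbb E\|\nabla F(\hat x)\|^2\le4L_F\Delta+\mathcal E-\mathcal M/2$.*

*(ii) For fixed $x,u$, the estimate $z^{(k)}(x,u;n)$ has variance at most $\sigma^2/n$, and its mean is within $\Lambda\|u-g^{(k)}(x)\|$ of $\nabla F^{(k)}(x)$.*

**Lemma 4.2.** *Algorithm 1 satisfies*

$$\mathcal E\le\begin{cases}\mathcal M/4+\Lambda^2\delta_g^2+S\big(\sigma^2/(Kb)+\Lambda^2\delta_g^2/b^2\big)&\text{(Option I)},\\ S\big((\sigma^2+\Lambda^2\delta_g^2)/(Kb)+\Lambda^2h^2\big)&\text{(Option II)}.\end{cases}$$

**Lemma 4.3.** *Algorithm 2 satisfies $\mathcal E\le11V^2+\mathcal M/2$.*

For the lower bounds, we build a chain whose gradient norm stays above $\epsilon/4$ until a sequence of secrets has been found in order. In part (c), about $1/\epsilon$ of the secrets are stored as Reed–Solomon codewords in the inner functions, and each sample reveals one symbol.

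Every device has its own independent encoding. Until some single device has drawn more than $1/\epsilon^2$ symbols, the pooled symbols of all devices are independent of the secret. Since codewords are well separated, a smooth outer function can still decode the exact inner value. Links of geometrically increasing length then lead to the next codeword while preserving smoothness. The total delay is $1/\epsilon^3$ iterations for every $K$.

## 5. Conclusion

We determined the minimax rate of Eq. (1) in the number of devices, the sample budget, the communication period and the inner heterogeneity, for both synchronous and flexible algorithms. The lower bounds use high-dimensional instances, and we have not optimized the dependence on the problem constants. For $K\gg1/\epsilon$, it remains open whether one algorithm can attain both $O(1/\epsilon^3)$ synchronous iterations and $O(1/\epsilon^4)$ total samples.

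## A. Supplementary Materials

### A.1. Proof of Lemma 4.1

Smoothness and $\eta L_F=1/2$ give

$$F(x_{t+1})\le F(x_t)-\frac\eta2\|\nabla F(x_t)\|^2+\frac\eta2\|m_t-\nabla F(x_t)\|^2-\frac\eta4\|m_t\|^2.$$

Summing and taking expectations proves (i). All the second moments are finite by Assumption 3.2.

For (ii), omit $k$. One summand of $z$ has mean $\nabla g(x)^T\nabla f(u)$, which is within $C_gL_f\|u-g(x)\|$ of $\nabla g(x)^T\nabla f(g(x))$. Its deviation from the mean is

$$\nabla g(x;\xi)^T\big(\nabla f(u;\zeta)-\nabla f(u)\big)+\big(\nabla g(x;\xi)-\nabla g(x)\big)^T\nabla f(u).$$

The first term has mean zero given $\xi$, so the two terms are orthogonal in $L^2$. Their second moments sum to at most $\sigma^2$, and the $n$ summands are independent. ∎

### A.2. Proof of Lemma 4.2

Let $\rho_t=\frac1K\sum_k\mathbb E\|u_t^{(k)}-g^{(k)}(x_t)\|^2$. Given $x_t$ and all $u_t^{(k)}$, the estimates in Step 3 are independent. Lemma 4.1(ii) and Jensen's inequality yield

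$$\mathcal E\le\frac{S\sigma^2}{Kb}+\Lambda^2\sum_{t<S}\rho_t.\tag{3}$$

For Option II, the bias–variance decomposition gives $\rho_t\le h^2+\delta_g^2/(Kb)$, which proves the claim.

For Option I, again omitting $k$,

$$u_t-g(x_t)=(1-\tfrac1b)\big(u_{t-1}-g(x_{t-1})\big)+(1-\tfrac1b)\big(\chi_t-g(x_t)+g(x_{t-1})\big)+\tfrac1b\big(\hat g_t-g(x_t)\big).$$

Given the past, the last two terms are independent and centered. For the second term, this follows by integrating $\nabla g$ along the segment. Hence

$$\rho_t\le(1-\tfrac1b)\rho_{t-1}+\frac{C_g^2\eta^2}{b}\mathbb E\|m_{t-1}\|^2+\frac{\delta_g^2}{b^3},\qquad\rho_0\le\frac{\delta_g^2}b.$$

Summation gives $\sum_{t<S}\rho_t\le\delta_g^2+C_g^2\eta^2\mathcal M+S\delta_g^2/b^2$. Substitute this into Eq. (3) and use $\Lambda C_g\eta\le1/2$. ∎

### A.3. Proof of Lemma 4.3

**Telescoping.** Lemma 4.1(ii) gives

$$\mathbb E\|v^{(k)}(x;n)-\nabla F^{(k)}(x)\|^2\le V^2/n.\tag{4}$$

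This also holds for $n=1/4$, because $\|\nabla F^{(k)}\|\le V$.

Define the deterministic functions $G_j(x)=\frac1K\sum_k\mathbb E\,v^{(k)}(x;n_j)$. Then $G_{\ell+1}=0$ and $\|G_0-\nabla F\|^2\le V^2/S$. Using the value of $D_j$ in round $t$, put

$$E_{j,t}=D_j-G_j(x_{t_j})+G_{j+1}(x_{t_{j+1}}).$$

This quantity is constant between refreshes of level $j$, and $m_t=G_0(x_t)+\sum_jE_{j,t}$. Since $1+\sum_j(j+1)^{-2}<3$, the Cauchy–Schwarz inequality gives

$$\mathcal E\le3V^2+3\sum_j(j+1)^2\sum_{t<S}\mathbb E\|E_{j,t}\|^2.\tag{5}$$

**One refresh.** Condition on the history before a refresh of level $j$. By Eq. (4), one copy of Eq. (2) has second moment at most

$$B_{j,t}^2:=\frac{15\cdot4^jV^2}{S}+3\min\big\{L_F^2\|x_{t_j}-x_{t_{j+1}}\|^2,\,4V^2\big\}\le27V^2.$$

Device sampling contributes no variance to $D_j$ if $K_j=K$, and at most $B_{j,t}^2/M_j$ otherwise. Oracle noise contributes at most $B_{j,t}^2/M_j$, because $K_j\lceil M_j/K\rceil\ge M_j$. If a fraction $\varrho$ of the devices is retired, the conditional mean of $E_{j,t}$ has norm at most $\varrho B_{j,t}$.

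Let $\pi_j$ be the probability that $\varrho$ ever exceeds $M_j^{-1/2}$. We obtain

$$\mathbb E\|E_{j,t}\|^2\le\frac{3\,\mathbb EB_{j,t}^2}{M_j}+27V^2\pi_j.\tag{6}$$

**Retirement.** Level $j$ has $S/2^j$ refreshes. If $K_j=K$, then $Q_j>S/2^j$ and $\pi_j=0$.

Otherwise let $s=\lceil K/\sqrt{M_j}\rceil$. The event defining $\pi_j$ requires $s$ devices to be drawn at least $Q_j$ times each. Any $i$ specified device–refresh pairs are all selected with probability at most $(K_j/K)^i$. A union bound therefore gives

$$\pi_j\le\binom Ks\binom{S/2^j}{Q_j}^s\Big(\frac{K_j}K\Big)^{sQ_j}\le\big(e\sqrt{M_j}\big)^s\Big(\frac{e\mu_j}{Q_j}\Big)^{sQ_j}\le e^{-sQ_j/2}\le e^{-24(j+1)^2S}.$$

The third inequality uses $Q_j\ge e^2\mu_j$ and $Q_j\ge2+\ln M_j$. The fourth uses $Q_j\ge8\mu_j$ and $s\mu_j\ge\sqrt{M_j}\,S/2^j=6(j+1)^2S$.

**Summation.** Split time into consecutive blocks of length $2^{j+1}$. The difference $x_{t_j}-x_{t_{j+1}}$ vanishes in the first half of a block. In the second half, it is the sum of the $2^j$ steps of the first half. Thus

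$$\sum_{t<S}\mathbb E\|x_{t_j}-x_{t_{j+1}}\|^2\le4^j\eta^2\mathcal M,\qquad\sum_{t<S}\mathbb EB_{j,t}^2\le4^j\big(15V^2+\tfrac34\mathcal M\big).$$

We also have $9\sum_j(j+1)^24^j/M_j\le1/2$. Equations (5) and (6) now give

$$\mathcal E\le3V^2+\tfrac12\big(15V^2+\tfrac34\mathcal M\big)+81V^2\sum_{i\ge1}ie^{-24i}\le11V^2+\mathcal M/2.\qquad∎$$

### A.4. Proof of Theorems 3.5 and 3.6

The error bounds follow by inserting Lemmas 4.2 and 4.3 into Lemma 4.1(i). It remains to count the work of Algorithm 2.

One copy of Eq. (2) takes at most $3n_j$ iterations. Put

$$W_j=n_jM_jS/2^j=36S^22^{-j}(j+1)^4,$$

so that $\sum_jW_j=O(S^2)$. A refresh uses at most $2M_j$ copies, so the total work is at most $6\sum_jW_j$.

If $M_j\ge K$, each device performs at most $6W_j/K$ iterations at level $j$. Otherwise it performs at most

$$3n_jQ_j\le24W_j/K+3S4^{-j}(3+\ln M_j).$$

Summing over $j$ gives $O(S^2/K+S)$. ∎

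### A.5. Proof of Theorem 3.7

Notation in this section is local, and $O(\cdot)$ hides numerical constants only. Call a differentiable map *regular* if both it and its Jacobian are $O(1)$-Lipschitz. Sums, concatenations and compositions of a bounded number of regular maps are regular.

We take $x_0=0$ and construct instances whose eight problem constants are $O(1)$. This suffices by rescaling. For $0<\mu\le1$, replace every inner function $g$ by $\mu g$ and every outer function $f$ by $\mu^3f(\cdot/\mu)$. Each problem constant is multiplied by at most $\mu$, heterogeneity does not increase, and $F$ becomes $\mu^3F$. A sufficiently small $\mu$, depending only on the prescribed constants, puts the instances in the required class.

#### A.5.1. A chain with unequal links

Fix the following functions.

- $\psi:\mathbb R\to[0,1]$ is $C^\infty$ and nonincreasing. It equals $1$ on $(-\infty,1/4]$ and $0$ on $[1/2,\infty)$.
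- $\theta(a)=\psi(1-a)$. Thus $\theta$ is nondecreasing, $\theta(0)=0$ and $\theta(1)=1$.
- $\phi:\mathbb R\to[0,6]$ is $C^\infty$ with $0\le\phi'\le1$. Its derivative is $1$ on $[-2,2]$ and $0$ outside $[-3,3]$.
- $r(z)=\|z\|^2/2$ for $\|z\|\le2$, and $r(z)=2\|z\|-2$ otherwise.

Let $0<\epsilon\le1$, and take scales $\lambda_1,\dots,\lambda_J\in[\epsilon,1]$ with $\lambda_{j+1}\le2\lambda_j$ and $\epsilon\sum_j\lambda_j\le2$. Let $q$ be a large prime. Draw independent uniform *secrets* $s_1,\dots,s_J\in\mathbb F_q$, and index the standard basis of $\mathbb R^q$ by $\mathbb F_q$.

For $x=(x_1,\dots,x_J)\in(\mathbb R^q)^J$, define

$$z_j=x_j/\lambda_j,\qquad a_0=1,\qquad a_j=\psi(\|z_j-e_{s_j}\|),\qquad\phi_j=\phi(\langle z_j,e_{s_j}\rangle),$$

$$F=\sum_{j=1}^JF_j,\qquad F_j(x)=\epsilon\lambda_j\big[r(z_j)-\theta(a_{j-1})\phi_j\big].\tag{7}$$

Say that $x$ *touches* $j$ if $\|z_j-e_{s_j}\|\le1/2$.

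**Lemma A.1.** *The sums of the odd and of the even $F_j$ are regular, and $F(0)-\inf F\le12$. If $x$ does not touch $J$, then $\|\nabla F(x)\|\ge\epsilon/4$.*

*Proof.* The conditions on the scales show that $\nabla F_j$ has norm $O(\epsilon)$ and is $O(1)$-Lipschitz. Terms of equal parity involve disjoint variables, and $J\epsilon^2\le2$. This proves regularity. The gap bound follows from $F(0)\le0$ and $F\ge-6\epsilon\sum_j\lambda_j$.

For the last claim, take the first $j$ with $\|z_j-e_{s_j}\|>1/4$. Then $a_{j-1}=1$. Write $e=e_{s_j}$ and $\nu=(z_j-e)/\|z_j-e\|$. If $j<J$, then $\nabla_{x_j}F_{j+1}$ is a nonnegative multiple of $\nu$, since $\phi\ge0$, $\theta'\ge0$ and $\psi'\le0$. Therefore

$$\langle\nabla_{x_j}F,\nu\rangle\ge\epsilon\big\langle\nabla r(z_j)-\phi'(\langle z_j,e\rangle)e,\ \nu\big\rangle.$$

If $\|z_j\|\le2$, the right side equals $\epsilon\|z_j-e\|>\epsilon/4$. Otherwise $\nabla r(z_j)=2z_j/\|z_j\|$, and the angle between $z_j$ and $z_j-e$ is at most $\pi/6$. The right side is then at least $\epsilon(\sqrt3-1)$. ∎

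The next lemma lets us place noise only at the last link reached.

**Lemma A.2.** *Let $A_1,\dots,A_M$ be $[0,1]$-valued $C^2$ functions of disjoint blocks of variables, with gradients and Hessians of norm $O(1)$. Put $w_l=A_l\prod_{i>l}(1-A_i)$. Then $\sum_lw_l\le1$, and $\sum_lc_lw_l$ is regular uniformly over $\|c\|_\infty\le1$. In particular, the vector map $w$ is regular.*

*Proof.* Consider independent trials with success probabilities $A_l$. Then $w_l$ is the probability that the last success occurs at $l$, so $\sum_lw_l\le1$. Considering the last two successes also gives

$$\sum_{i<l}A_iA_l\prod_{m>i,\,m\ne l}(1-A_m)\le1.\tag{8}$$

Define $\omega_0=0$ and $\omega_l=A_lc_l+(1-A_l)\omega_{l-1}$. Then $|\omega_l|\le1$ and $\omega:=\omega_M=\sum_lc_lw_l$. As a polynomial in the $A_i$, it satisfies

$$\partial_i\omega=(c_i-\omega_{i-1})\prod_{m>i}(1-A_m),\qquad\partial_i^2\omega=0,\qquad|\partial_l\partial_i\omega|\le2\prod_{m>i,\,m\ne l}(1-A_m)\quad(i<l).$$

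Since $A_i$ is nonnegative with $O(1)$-Lipschitz gradient, $\|\nabla A_i\|^2=O(A_i)$. Hence $\|\nabla\omega\|^2=O(\sum_iw_i)=O(1)$.

The diagonal blocks of $\nabla^2\omega$ are $\partial_i\omega\,\nabla^2A_i$, of norm $O(1)$. The off-diagonal blocks are $\partial_l\partial_i\omega\,\nabla A_i\nabla A_l^T$, and their squared Frobenius norms sum to $O(1)$ by Eq. (8). So $\omega$ is regular. Taking the supremum over Euclidean unit vectors $c$ proves the claim for $w$. ∎

#### A.5.2. Hiding the secrets

In each construction, one of the two oracles is known to the algorithm. A *probe* is a query point of the other oracle, or the final output. We index the possible probes by a fixed finite set of size $\Gamma$, depending only on the budgets, and set unused probes to $0$. Two-point calls count as two probes. Choose $q\ge8\Gamma J$.

Condition on the algorithm's random seed and on all samples $\xi,\zeta$. These will be independent of the random instance. The *$j$-truncation* of an instance replaces every $a_i$ with $i\ge j$ by zero in its defining formulas. Assign each probe a level in $\{1,\dots,J\}$ that does not depend on the instance. In the *ideal run*, a query of level $j$ is answered by the $j$-truncation.

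**Lemma A.3.** *Suppose that in the ideal run every probe of level $j$ is independent of $(s_i)_{i\ge j}$. Then the true run has $\|\nabla F(\hat x)\|\ge\epsilon/4$ with probability at least $7/8$.*

*Proof.* A fixed point touches $i$ for at most one value of $s_i$. So, with probability at least $1-\Gamma J/q$, no ideal probe touches an index at or above its level. On this event, each truncation agrees with the true instance in a neighborhood of the corresponding query. By induction the two runs coincide. The output does not touch $J$, and Lemma A.1 applies. ∎

In each case below we obtain this event with overall probability at least $1/2$. Averaging then gives a fixed instance with $\mathbb E\|\nabla F(\hat x)\|^2\ge\epsilon^2/32$.

#### A.5.3. Part (a)

Take $J=R+1$ and $\lambda_j=\epsilon=J^{-1/2}$. All inner functions are the identity, and there is no noise. Split the devices into groups of sizes $\lfloor K/2\rfloor$ and $\lceil K/2\rceil$. The outer function of one group is the sum of the odd $F_j$, and that of the other is the sum of the even $F_j$. Multiply each by $K$ divided by the group size. These factors are at most $3$, and the average objective is $F$.

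In round $j$, give level $j+1$ to the group holding $F_j$ and level $j$ to the other group. As functions of the query, the ideal answers of the first group involve only $s_1,\dots,s_j$. Those of the second group, and all answers from earlier rounds, involve only $s_1,\dots,s_{j-1}$.

The groups exchange nothing within a round. Giving the output level $J$, we see that Lemma A.3 applies, with $\epsilon^2\ge1/(2R)$.

#### A.5.4. Part (b)

Take $J=\lceil2\sqrt W\rceil$ and $\lambda_j=\epsilon=J^{-1/2}$. Apply Lemma A.2 in the variables $z$ with $A_j=\theta(a_{j-1})$, and put $N=\epsilon^2\sum_jw_j\phi_j$. The lemma and the product rule give $\|\nabla_xN\|=O(\epsilon)$.

Every device has the identity as its inner function, and the outer function

$$f(x;\zeta)=F(x)+(1-\zeta/\epsilon^2)N(x),\qquad\zeta\sim\mathrm{Bernoulli}(\epsilon^2).$$

This is unbiased, and its gradient has second moment $O(1)$. Its $j$-truncation involves only $s_1,\dots,s_j$ and has $w_j=\theta(a_{j-1})$. If $\zeta=0$, the two terms containing $\phi_j$ cancel, so it involves only $s_1,\dots,s_{j-1}$.

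Order the outer calls by round, then by device, then by time. Let call $\tau$ use $\zeta_\tau$, and give it level $1+\sum_{\tau'<\tau}\zeta_{\tau'}$. Give the output level $1+\sum_{\tau\le W}\zeta_\tau$. By Markov's inequality, all levels are at most $J$ with probability at least $1-W/J^2\ge3/4$.

On this event, induction shows that each ideal probe depends only on secrets below its level. Lemma A.3 gives overall probability at least $21/32$, and $\epsilon^2\ge1/(3\sqrt W)$.

#### A.5.5. Parts (c) and (d)

We may assume $h>0$. For (c), let $\epsilon=2^{-\kappa}$, with $\kappa\ge0$ an integer, be the largest such number not exceeding $\min\{h,T^{-1/3}\}$. Put $M=1/\epsilon$ and $n=1/\epsilon^2$, so that $Mn\ge T$.

**Scales.** Use $M$ repetitions of the sequence $\epsilon,2\epsilon,4\epsilon,\dots,1$. The conditions preceding Eq. (7) hold. Let $j_l$ be the first index of repetition $l$, so $\lambda_{j_l}=\epsilon$.

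Put $A_l=a_{j_l-1}$ and define $w_l$ as in Lemma A.2. We have $A_1=1$, and $\lambda_{j_l-1}=1$ for $l>1$. Hence $w$ is regular as a function of $x$.

**Encoding.** Take $q>2n$. For a polynomial $P$ over $\mathbb F_q$ of degree at most $n$, define the unit vector

$$c(P)=\frac1{\sqrt{2n}}\sum_{i=1}^{2n}e_{(i,P(i))}\in\mathbb R^{2nq}.$$

Distinct polynomials agree at no more than $n$ points. Therefore

$$\langle c(P),c(P')\rangle\le1/2\qquad(P\ne P').\tag{9}$$

Given the secrets, draw polynomials $P_{k,l}$ independently for all $k,l$, each uniform subject to $P_{k,l}(0)=s_{j_l}$. With $\xi$ uniform on $\{1,\dots,2n\}$, let

$$y_l^{(k)}(x;\xi)=\sqrt2\,w_l(x)\,e_{(\xi,P_{k,l}(\xi))},\qquad y_l^{(k)}(x)=\mathbb E_\xi\,y_l^{(k)}(x;\xi)=\epsilon\,w_l(x)\,c(P_{k,l}).$$

The concatenation $y^{(k)}(\cdot;\xi)$ over $l$ is $\sqrt2$ times a linear isometry applied to $w$. It is thus regular and has norm at most $\sqrt2$. Its mean $y^{(k)}$ is regular and has norm at most $\epsilon$.

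**Decoding.** Define

$$\Phi(x,y)=\epsilon^2\sum_{l=1}^M\sum_P\psi\big(\|y_l/\epsilon-c(P)\|\big)\,\phi\big(\langle x_{j_l},e_{P(0)}\rangle/\epsilon\big),$$

where $P$ ranges over all polynomials of degree at most $n$. This function involves neither the secrets nor the $P_{k,l}$.

By Eq. (9), the open balls of radius $1/2$ around the codewords are disjoint. The $l$-th term therefore has gradient $O(\epsilon)$ and Hessian $O(1)$. Different values of $l$ use disjoint variables, so $\Phi$ is regular.

For $a\in[0,1]$ and $P\ne P'$, Eq. (9) gives $\|a\,c(P')-c(P)\|^2\ge a^2-a+1\ge3/4$. At $y=y^{(k)}(x)$, only $P=P_{k,l}$ can thus contribute to the $l$-th term. Consequently,

$$\Phi\big(x,y^{(k)}(x)\big)=\epsilon^2\sum_l\theta(w_l)\phi_{j_l}=:H(x).$$

The function $H$ does not depend on $k$, and it is regular as a composition of regular maps.

**The instance.** Set

$$g^{(k)}(x;\xi)=\big(x,\ y^{(k)}(x;\xi),\ F(x)+H(x)\big),\qquad f(x,y,\tau)=\tau-\Phi(x,y).$$

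Then $f(g^{(k)}(x))=F(x)$ for every $k$. The outer function and all inner sample functions are regular, and the noise is bounded. The heterogeneity is at most $\sup_{k,x}\|y^{(k)}(x)\|\le\epsilon\le h$. The outer function is known, so only inner calls are probes.

**Information.** Number the iterations so that round $i$ contains iterations $(i-1)p+1,\dots,ip$. Divide them into epochs of $n$ consecutive iterations. Give all queries in epoch $l$ level $j_l$, and give the output level $j_M$.

In the $j_l$-truncation, $w_{l'}=0$ for $l'>l$, and $w_l=a_{j_l-1}$. The terms containing $\phi_{j_l}$ in $F$ and $H$ therefore cancel. By induction, all ideal probes and answers through epoch $l$ are functions of

1. the secrets $s_i$ with $i<j_l$;
2. the polynomials $P_{k,l'}$ with $l'<l$;
3. for each $k$, the values of $P_{k,l}$ at the at most $n$ nonzero points that device $k$ samples in epoch $l$.

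The sampled points are fixed by our conditioning. By Lagrange interpolation, the values at the distinct points in item 3 are independent and uniform, given all the secrets and item 2. Items 1 and 2 are jointly independent of $(s_i)_{i\ge j_l}$. Hence all three items together are independent of $(s_i)_{i\ge j_l}$.

There are at most $M$ epochs, so this also covers the output. Lemma A.3 applies, and $\epsilon^2\ge\frac14\min\{h^2,T^{-2/3}\}$ proves (c).

For (d), use the same construction with $T^{-1/2}$ in place of $T^{-1/3}$. Then $n\ge T$. Give every probe level $j_1=1$. However the calls are scheduled, the ideal run depends only on the values of each $P_{k,1}$ at the first $T$ samples of device $k$. These values are independent of all the secrets, and Lemma A.3 proves (d). ∎

### A.6. Proof of Corollary 3.8

The lower bounds follow from Theorem 3.7(a)–(c) with $W=KT$, since a maximum is at least an average.

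For the synchronous upper bound, choose the option and a target $b_0$ as follows.

- If $h^2\le T^{-2/3}$, use Option II with $b_0=\sqrt{T/K}$.
- Otherwise, use Option I with $b_0=\max\{\sqrt{T/K},T^{1/3}\}$.

Let $b=p\lceil b_0/p\rceil$ and $S=\lfloor T/(3b)\rfloor$. If $S\ge1$, then $1/S\le6(p+b_0)/T$ and $1/(Kb)\le1/\sqrt{KT}$. Under Option I we also have $1/b^2\le T^{-2/3}$. Theorem 3.5 gives the claim. If $S=0$, output $x_0$, for which $\|\nabla F(x_0)\|^2\le V^2\le3V^2(p+b_0)/T$.

For the flexible upper bound, apply Theorem 3.6 with the largest $S=4^\ell$ not exceeding

$$\min\Big\{R,\ \sqrt{KT/(2C_0)},\ T/(2C_0)\Big\}.$$

If this minimum is below $1$, output $x_0$. In either case the error is $O(1/R+1/\sqrt{KT}+1/T)$, and $1/T\le1/R=p/T$. ∎

### A.7. The Example in Remark 3.10

Take $K=2$, $x_0=0$ and no noise. Let $g^{(1)}(x)=\sin x+4$ and $g^{(2)}(x)=\sin x-4$. Both devices use an outer function with $f'(y)=\min\{1,\max\{0,|y|-2\}\}$. Assumptions 3.1–3.3 hold with $L_F=2$, and $F'(x)=\cos x$.

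Local-SCGDM updates $u$ and $m$ by moving averages with weights $\gamma\eta$ and $\alpha\eta$, and steps by $-\beta\eta m$. It averages $u,m,x$ across devices every $p$ iterations. Corollary 3.5 of Gao et al. (2022) takes $\eta p=T^{-1/4}$ and constants $\alpha,\beta,\gamma$ with $\beta/\alpha\le1/(\sqrt8L_F)$.

The mean of the two inner estimates always lies in $[-1,1]$. After the first communication, we therefore have $|u^{(k)}|\le1+5\gamma\eta p\le2$ for large $T$, so all later gradient estimates vanish. The momentum has magnitude at most $1$ and from then on decays by the factor $1-\alpha\eta$ per iteration.

For large $T$, the averaged model thus satisfies $|\bar x_t|\le\beta\eta p+\beta/\alpha\le1$. Hence $F'(\bar x_t)\ge\cos1>1/2$ at every iteration. ∎
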